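# Projection Weights for Value Determination in Factored MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy in a factored MDP can be evaluated by solving a weighted least-squares version of the Bellman equation over $k$ basis functions. Koller and Parr showed that, for given weights, this equation has a unique solution for all but finitely many discount factors $\gamma$. Their theorem does not bound the error of the solution. We show that, for *every* $\gamma<1$, an arbitrarily small factored change in the weights makes the solution unique for all policies at once. We then compare its max-norm error with that of the best function in the span of the basis. For random weights chosen without knowledge of the dynamics, the ratio is bounded independently of the number of states, but must be exponential in $k$. For weights that may depend on the dynamics, the optimal worst-case ratio is $\Theta(\sqrt{k/(1-\gamma)})$. For weights that may also depend on the reward, it is arbitrarily close to 1. We apply these results to the evaluation of decision-list policies and to the fixed points of policy iteration.

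## 1 Introduction

*Markov decision processes (MDPs)* are the usual model for planning under uncertainty. When the state consists of many variables, a *dynamic Bayesian network (DBN)* can often describe the dynamics compactly, although the value function remains too large to store. It is then natural to approximate the value function by a linear combination of $k$ basis functions. The coefficients can be found by requiring the weighted least-squares projection of the Bellman residual to vanish, as in least-squares temporal difference learning [4].

The classical analysis of this method takes the weights to be the stationary distribution of the policy [19]. Koller and Parr [10] (KP below) pointed out that these weights are a poor guide to policy improvement, and proposed using factored weights of the user's choice. Their Theorem 4.1 states that the resulting equation has a unique solution for all but finitely many $\gamma$. An exceptional discount factor has to be perturbed, and no a priori error bound is given.

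Later work has followed two lines. In the first, the weights are given. The error can then be arbitrarily large [11], and the available bounds assume that the equation is nonsingular and depend on its conditioning [1, 2]. In the second, the weights are a discounted occupancy measure of the policy. The solution is then unique [17] and has bounded error [8, 20], but the weights change with the policy and are generally not factored. Combined with an optimal design [9, 12], the bound of Hallak et al. [8] gives a max-norm error within a factor $O(\sqrt k/(1-\gamma))$ of the best possible.

Our first result removes the exceptional discount factors while keeping the weights factored and independent of the policy. In Section 4, we multiply any positive weights by one local factor for each basis function. For every $\gamma$, almost every choice of these $k$ factors makes the equation nonsingular for all policies.

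In Section 5, we bound the ratio between the max-norm error of the solution and that of the best linear value function. The answer depends on what is known when the weights are chosen.

| The weights may depend on | Upper bound | Lower bound for all such weights |
|---|---|---|
| the basis, $\gamma$, and random bits | $(2/(1-\gamma))^{O(k^2)}$ | $\frac1{2k}(1-\gamma^2)^{-(k-1)/2}-1$ |
| also the dynamics of the policy | $3\sqrt{k/(1-\gamma)}$ | $\frac1{120}\sqrt{k/(1-\gamma)}$ |
| also the reward | arbitrarily close to $1$ | $1$ |

The first row holds with constant probability. To our knowledge, it is the first bound for policy-independent weights that holds for every $\gamma$ and depends on neither the dynamics nor the number of states. The second row improves the bound above by a factor of $1/\sqrt{1-\gamma}$, and shows that no other weighting can improve it further in order.

In Section 6, we return to factored MDPs. We give a randomized polynomial-time implementation that avoids the counting step of KP, whose cost is exponential in an induced width. We also show that suitable weights give policy iteration a nearly optimal fixed point, after an arbitrarily small change in the reward.

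## 2 Markov Decision Processes

We consider an MDP with a set $S$ of $N$ states, finitely many actions, transition matrices $P_a$, a reward $R\in\mathbb R^S$, and a discount factor $\gamma\in[0,1)$. We write $\bar\gamma=1-\gamma$. A policy $\pi$ maps states to actions and has a transition matrix $P=P_\pi$. With $L=I-\gamma P$, its value function is $V^\pi=L^{-1}R$.

The optimal value function $V^*$ is the fixed point of the map $f\mapsto R+\gamma\max_aP_af$, which is a $\gamma$-contraction in max-norm. A policy is *greedy* for $f$ if it attains this maximum at every state.

In a *factored MDP*, a state assigns values to $n$ variables, and each $P_a$ is given by a DBN. As in KP, the variables of the next state are independent given the current state and action, and $R$ is a sum of local terms.

## 3 Linear Value Functions

Let $h_1,\dots,h_k$ be linearly independent functions on $S$, let $A$ be the matrix with these columns, and let $\mathcal V$ be their span. The basis is *factored* if each $h_i$ depends only on a small set of variables $\mathbf C_i$. We write $\phi(s)$ and $\psi(s)$ for row $s$ of $A$ and of $LA$, viewed as column vectors. The Euclidean norm is $|\cdot|$.

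For weights $\lambda\ge0$, which need not sum to 1, let $\Lambda=\mathrm{diag}(\lambda)$, $(f\bullet g)_\lambda=\sum_s\lambda(s)f(s)g(s)$, and $\|f\|_\lambda^2=(f\bullet f)_\lambda$. Value determination looks for $\hat V=A\mathbf w$ such that

$$(u\bullet(R-L\hat V))_\lambda=0\quad\text{for all }u\in\mathcal V.\tag{1}$$

Equivalently, $M(\lambda)\mathbf w=A^T\Lambda R$, where

$$M(\lambda)=A^T\Lambda LA=\sum_s\lambda(s)\phi(s)\psi(s)^T.$$

We call $\lambda$ *regular* for $\pi$ if $M(\lambda)$ is invertible. In that case $A^T\Lambda A$ is invertible too, as is the matrix $I-B=(A^T\Lambda A)^{-1}M(\lambda)$ of the KP theorem. For any $f\in\mathcal V$ and $e=V^\pi-f$, we then have

$$\hat V-f=A\,M(\lambda)^{-1}A^T\Lambda Le.\tag{2}$$

**Definition 3.1:** Let $\epsilon(V)=\min_{f\in\mathcal V}\|V-f\|_\infty$. The *approximation factor* $\alpha(\lambda)$ of weights that are regular for $\pi$ is the least $\alpha$ such that $\|\hat V-V^\pi\|_\infty\le\alpha\,\epsilon(V^\pi)$ for every reward. For other weights, $\alpha(\lambda)=\infty$. ∎

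These notions do not change when we pass to another basis of $\mathcal V$.

One might expect generic weights of the kind used by KP to be regular. A small example shows otherwise. Take two binary variables and $\gamma=5/6$. States $00$ and $11$ are absorbing. State $01$ moves to $00$ with probability $3/5$ and otherwise to $11$. State $10$ moves to $11$ with probability $3/5$ and otherwise to $00$. Listing the states as $00,01,10,11$, let $h_1=(1,\frac12,0,0)$ and $h_2=(0,0,\frac12,1)$. Then

$$M(\lambda)=\frac16\begin{pmatrix}\lambda(00)&-\lambda(01)\\-\lambda(10)&\lambda(11)\end{pmatrix}.$$

This matrix is singular for *every* distribution under which the two variables are independent.

We will use two standard facts repeatedly. The first is a form of Brouwer's theorem. Suppose that $K$ is a compact convex neighborhood of $0$ in a Euclidean space, and that $F$ is a continuous vector field on $K$ with $z\cdot F(z)>0$ on the boundary. Then $F$ has a zero in $K$.

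The second concerns the quantity

$$\kappa(\rho)=\max_{0\ne f\in\mathcal V}\|f\|_\infty^2/\|f\|_\rho^2$$

for a distribution $\rho$. In a basis that is orthonormal for $\rho$, it equals $\max_s|\phi(s)|^2$. The Kiefer–Wolfowitz theorem [9] states that some distribution has $\kappa(\rho)=k$. Lattimore et al. [12] used such distributions to obtain max-norm bounds for value functions.

## 4 Value determination

The example shows that a perturbation of the weights has to be chosen with care. We let the basis choose it. For positive weights $\rho$ and $\theta\in\mathbb R^k$, define

$$\rho_\theta(s)=\rho(s)\prod_{i=1}^ke^{\theta_ih_i(s)}.$$

**Theorem 4.1:** *For every $\gamma\in[0,1)$ and all positive weights $\rho$, the weights $\rho_\theta$ are regular for all policies simultaneously, except when $\theta$ lies in a closed set of measure zero.*

**Proof:** Fix a policy, and scale $\rho$ to sum to 1. The function $\det M(\rho_\theta)$ is analytic in $\theta$, and there are finitely many policies. It therefore suffices to show that this function is not identically zero.

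The map $G(\theta)=(LA)^T\rho_\theta$ from $\mathbb R^k$ to $\mathbb R^k$ has Jacobian $M(\rho_\theta)^T$. We claim that its image contains $A^T\nu$ for every positive $\nu\in\mathbb R^S$. Write $u=A\theta$, $a=\max(0,\max u)$, and $b=\max(0,-\min u)$. Since $Pu\le a$,

$$\theta\cdot(G(\theta)-A^T\nu)\ \ge\ \sum_s\rho(s)e^{u(s)}(u(s)-\gamma a)-\sum_s\nu(s)u(s).$$

We have $e^t(t-\gamma a)\ge-e^{\gamma a}$ for all real $t$. If $a>0$, a state maximizing $u$ contributes at least $\rho_{\min}\bar\gamma ae^a$ to the first sum. Hence the right-hand side is at least

$$\Big(\rho_{\min}\bar\gamma ae^a-e^{\gamma a}-a\sum_s\nu(s)\Big)+\nu_{\min}b.$$

The expression in parentheses is bounded below for $a\ge0$ and tends to infinity with $a$. Also $\max(a,b)=\|A\theta\|_\infty$ tends to infinity with $|\theta|$. So the inner product is positive on a large sphere, and Brouwer's theorem gives $G(\theta)=A^T\nu$ for some $\theta$.

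Since $A$ has rank $k$, the vectors $A^T\nu$ form a nonempty open set. By Sard's theorem, a smooth map whose Jacobian is everywhere singular has an image of measure zero. Hence $M(\rho_\theta)$ is invertible for some $\theta$. ∎

The proof makes no use of the size of $\theta$ in the exceptional set, so $\theta$ can be taken arbitrarily small. Almost every $\theta$ also serves for all rational discount factors at once. The new factors are restricted to the clusters $\mathbf C_i$. In particular, suppose that $\rho$ is a product over disjoint clusters, as in KP, and that each $\mathbf C_i$ lies inside one of them. Then $\rho_\theta$ has exactly the same form, and costs no more to use.

For the usual indicator bases, the perturbation also has a short description.

**Corollary 4.2:** *Suppose that each $h_i$ takes values in $\{0,\dots,b\}$. Draw $e^{\theta_1},\dots,e^{\theta_k}$ independently and uniformly from any set of $q$ positive numbers. For every $\gamma$ and every set of $J$ policies, $\rho_\theta$ is regular for all of them with probability at least $1-Jk^2b/q$.*

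**Proof:** For each policy, $\det M(\rho_\theta)$ is a polynomial of degree at most $k^2b$ in the variables $e^{\theta_i}$. It is nonzero by Theorem 4.1. By the Schwartz–Zippel lemma [16], it vanishes with probability at most $k^2b/q$. ∎

The greedy policies of KP are decision lists that order a fixed set of $\ell$ conditionals, so there are at most $\ell!$ of them. Thus $O(\ell\log\ell+\log(kb/\delta))$ random bits per basis function make every step of policy iteration well defined, with probability at least $1-\delta$.

## 5 Error Bounds

We now turn from the existence of the solution to its accuracy. We begin with weights chosen before the policy is known, and then allow them to use more information.

### 5.1 Weights that ignore the dynamics

A small random perturbation of any weights gives a bound that involves neither the dynamics nor $N$.

**Theorem 5.1:** *Let $\eta,\delta\in(0,1]$. There is a random vector $\xi\ge0$ of total mass at most $\eta$, whose law depends only on $\mathcal V$, $\gamma$ and $\eta$, with the following property. For every distribution $\rho$ and every transition matrix $P$, with probability at least $1-\delta$,*

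$$\alpha(\rho+\xi)\le1+\left(\frac{128\,k^2\,(5/\bar\gamma)^k}{\delta\eta\bar\gamma}\right)^k.$$

**Proof:** Let $K$ be the convex hull of the vectors $\pm\phi(s)$. Choose a maximal set $S_0$ of states whose vectors $\phi(s)$ are more than $\bar\gamma/2$ apart in the norm with unit ball $K$. Comparing volumes gives $m:=|S_0|\le(5/\bar\gamma)^k$. Let the $\xi(s)$ be independent and uniform on $[0,\eta/m]$ for $s\in S_0$, and zero elsewhere.

Put $c=1-\bar\gamma/2$. By maximality, $\max_{S_0}|u|\ge c\|u\|_\infty$ for all $u\in\mathcal V$. Equivalently, $cK$ lies in the convex hull of $\pm\phi(S_0)$. Take a Kiefer–Wolfowitz distribution $\nu$ for the restriction of $\mathcal V$ to $S_0$, and a basis that is orthonormal for $\nu$. Then $|\phi|\le\sqrt k$ on $S_0$, so $|\phi|\le2\sqrt k$ and $|\psi|\le4\sqrt k$ on $S$.

We first find weights on $S_0$ with a large determinant. Since $\gamma\le c^2$, for $s\in S_0$ we can write

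$$\gamma\sum_{s'\in S}P(s'\mid s)\phi(s')=\sum_{s'\in S_0}C(s,s')\phi(s'),\qquad\sum_{s'}|C(s,s')|\le c.$$

Let $\mu^T=\nu^T(I-|C|)^{-1}$, with absolute values taken entrywise. Then $\mu\ge0$ has mass at most $2/\bar\gamma$. For $u=A\mathbf w$, the inequality $2|u(s)u(s')|\le u(s)^2+u(s')^2$ gives

$$\mathbf w^TM(\mu)\mathbf w\ge\|u\|_\mu^2-\tfrac12\|u\|_\mu^2-\tfrac12\|u\|_{\mu-\nu}^2=\tfrac12|\mathbf w|^2.$$

Hence $|\det M(\mu)|\ge2^{-k}$.

Each state contributes a matrix of rank at most one to $M$. So $p(\xi)=\det M(\rho+\xi)$ is a multilinear polynomial of degree at most $k$, and its part of degree $k$ is $\det M(\xi)$. Evaluating this part at $\mu$ shows that some monomial $\xi(s_1)\cdots\xi(s_k)$ has a coefficient $p_0$ with $|p_0|\ge(\bar\gamma/4)^k$.

Let $p_j$ be the derivative of $p$ with respect to $\xi(s_{j+1}),\dots,\xi(s_k)$, so that $p_k=p$. When the other variables are fixed, $p_j$ is affine in $\xi(s_j)$ with slope $p_{j-1}$. With $a=\delta\eta/(2km)$, the event $|p_j|<a|p_{j-1}|$ therefore has probability at most $\delta/k$. It follows that $|p|\ge(a\bar\gamma/4)^k$ with probability at least $1-\delta$.

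The operator norm of $M(\rho+\xi)$ is at most $16k$, so that of its inverse is at most $(16k)^{k-1}/|p|$. Apply Eq. (2) to a best approximation $f$. Since $|A^T\Lambda Le|\le8\sqrt k\,\epsilon(V^\pi)$, we get $\|\hat V-f\|_\infty\le(16k)^k\epsilon(V^\pi)/|p|$, which gives the bound. ∎

Exponential growth in $k$ cannot be avoided. The proof hides a direction on the sphere, an idea that Zanette [21] used for batch reinforcement learning.

**Theorem 5.2:** *For every $k\ge2$ and $\gamma\in(0,1)$, there is an MDP with $k$ basis functions such that, for every probability law on weights $\lambda$, some fixed policy has*

$$\alpha(\lambda)\ge\tfrac1{2k}(1-\gamma^2)^{-(k-1)/2}-1$$

*with probability at least $1/2$.*

**Proof:** Take a maximal set of unit vectors $v_1,\dots,v_m\in\mathbb R^k$ with $|v_i\cdot v_j|\le\gamma$ for $i\ne j$. By maximality, they span $\mathbb R^k$, and the sets $\{v:|v\cdot v_i|>\gamma\}$ cover the sphere. With $r=\sqrt{1-\gamma^2}$, each of these sets has relative area

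$$\frac{\int_0^rt^{k-2}(1-t^2)^{-1/2}\,dt}{\int_0^1t^{k-2}(1-t^2)^{-1/2}\,dt}\le r^{k-1}.$$

Hence $m\ge r^{-(k-1)}$.

The states are the vectors $\pm v_i$, with $\phi(s)=s$. Under action $i$, the states $\pm v_i$ are absorbing, and any other state $s$ moves to $\pm v_i$ with probability $(1\pm s\cdot v_i/\gamma)/2$. Let $u_i(s)=s\cdot v_i$. For the policy that always takes action $i$, the function $Lu_i$ equals $\pm\bar\gamma$ at $\pm v_i$ and vanishes elsewhere.

Fix $\lambda$, and put $\lambda_i=\lambda(v_i)+\lambda(-v_i)$ and $\|f\|_1=\sum_s\lambda(s)|f(s)|$. If this is not a norm on $\mathcal V$, then $\lambda$ is regular for no policy, and we set all $\tau_i=0$. Otherwise, let $\tau_i$ be the maximum of $\lambda_i|f(v_i)|$ over $f\in\mathcal V$ with $\|f\|_1=1$. By Auerbach's lemma, $\mathcal V$ has a basis of unit vectors $f_1,\dots,f_k$ in which every unit vector has coordinates in $[-1,1]$. Therefore

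$$\sum_i\tau_i\le\sum_{i,j}\lambda_i|f_j(v_i)|=k.$$

Suppose that $\lambda$ is regular for policy $i$. The functional $f\mapsto(f\bullet Lu_i)_\lambda=\bar\gamma\lambda_if(v_i)$ has norm $\bar\gamma\tau_i$ on $\mathcal V$. By the Hahn–Banach theorem, it equals $(f\bullet R)_\lambda$ for some $R$ with $\|R\|_\infty\le\bar\gamma\tau_i$. For this reward, $\hat V=u_i$ has max-norm 1, whereas $\epsilon(V^\pi)\le\|V^\pi\|_\infty\le\tau_i$. Thus $\alpha(\lambda)\tau_i\ge1-\tau_i$.

For random $\lambda$, some fixed $i$ has $\mathbb E\tau_i\le k/m$. For this $i$, we have $\tau_i\le2k/m$ with probability at least $1/2$. ∎

### 5.2 Weights that depend on the dynamics

Given a distribution $\rho$, consider the occupancy weights $\lambda^T=\rho^TL^{-1}$ of Sutton et al. [17]. Their total mass is $1/\bar\gamma$. Put $q(s,s')=\gamma\lambda(s)P(s'\mid s)$, so that the row sums of $q$ are $\gamma\lambda$ and its column sums are $\lambda-\rho$. In sums over pairs $(s,s')$, we write $u$ for $u(s)$ and $u'$ for $u(s')$. Expanding both sides verifies that

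$$(u\bullet Le)_\lambda=(u\bullet e)_\rho+\sum q\,(u'-u)e',\tag{3}$$

$$2(u\bullet Lu)_\lambda=\|u\|_\rho^2+\bar\gamma\|u\|_\lambda^2+\sum q\,(u'-u)^2.\tag{4}$$

Eq. (4) is an analogue of a known identity for stationary weights [14, 15]. Using it together with Eq. (3) avoids the factor $1/\sqrt{\bar\gamma}$ that is lost in the contraction argument of [8].

**Theorem 5.3:** *If $\kappa(\rho)<\infty$, the occupancy weights are regular, and*

$$\alpha(\lambda)\le1+\sqrt{\kappa(\rho)}+\sqrt{\kappa(\rho)/\bar\gamma}.$$

*In particular, every policy has weights with $\alpha(\lambda)\le3\sqrt{k/(1-\gamma)}$.*

**Proof:** By Eq. (4), $\mathbf w^TM(\lambda)\mathbf w>0$ for $\mathbf w\ne0$, so $\lambda$ is regular. Let $f$ be a best approximation of $V^\pi$, with error $\epsilon$. Put $e=V^\pi-f$ and $u=\hat V-f$. Eq. (1) gives $(u\bullet Lu)_\lambda=(u\bullet Le)_\lambda$. Substituting Eqs. (3) and (4) and completing squares, we obtain

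$$\|u-e\|_\rho^2+\bar\gamma\|u\|_\lambda^2+\sum q\,(u'-u-e')^2=\|e\|_\rho^2+\sum q\,(e')^2=\|e\|_\lambda^2.$$

The right-hand side is at most $\epsilon^2/\bar\gamma$, so $\|u\|_\rho\le\epsilon+\epsilon/\sqrt{\bar\gamma}$. The bound follows from $\|\hat V-V^\pi\|_\infty\le\epsilon+\sqrt{\kappa(\rho)}\,\|u\|_\rho$. For the last claim, take $\kappa(\rho)=k$. ∎

Occupancy weights are only one possibility, and a more selective weighting might seem able to do better. We now rule this out with a very simple DBN. We use a trace identity, as is common in lower bounds for projection constants. The difficulty is that arbitrary weights can give $M(\lambda)$ singular values of very different sizes, so we take the trace over only half of the singular directions.

**Theorem 5.4:** *For every $k\ge2$ and $\gamma\in[0,1)$, there is a factored MDP with one action, $2k$ binary variables, and $k$ basis functions of two variables each, in which all weights satisfy*

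$$\alpha(\lambda)\ge\tfrac1{120}\sqrt{k/(1-\gamma)}.$$

**Proof:** A state is a pair $(\mathbf x,\mathbf y)\in\{\pm1\}^k\times\{\pm1\}^k$. A transition keeps $\mathbf x$ and redraws $\mathbf y$ uniformly. Let $\sigma=\sqrt{\bar\gamma}$ and $\phi(\mathbf x,\mathbf y)=\mathbf x+\sigma\mathbf y$. Fix regular weights, write $M=M(\lambda)$, and let $z(s)$ be column $s$ of $A^T\Lambda L$. Then $M=\sum_sz(s)\phi(s)^T$.

Take a singular value decomposition $M^{-1}=\sum_i\tau_ia_ib_i^T$ with $\tau_1\ge\dots\ge\tau_k$. Let $j=\lceil k/2\rceil+1$ and $\tau=\tau_j$. Let $Q$ be the orthogonal projection onto the span of $a_j,\dots,a_k$. Its rank is $\lfloor k/2\rfloor\ge k/3$. Define

$$\|v\|=|M^{-1}v|,\qquad[v]=|QM^{-1}v|.$$

Then $[v]\le\|v\|$ and $[v]\le\tau|v|$. Moreover, $\|v\|\ge\tau|\Pi v|$ whenever $\Pi$ is the orthogonal projection onto a subspace of the span of $b_1,\dots,b_j$.

Fix $\mathbf x$, omit it from the notation, and let $\mathbb E$ average over $\mathbf y$. Put $g=\mathbb E[\lambda(\mathbf y)\phi(\mathbf y)]$ and $D=\mathbb E\|z(\mathbf y)\|$. We have

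$$z(\mathbf y)=\lambda(\mathbf y)\phi(\mathbf y)-\gamma g,\qquad\mathbb Ez(\mathbf y)=\bar\gamma g.$$

In particular, $\bar\gamma[g]\le D$. We claim the stronger bound

$$\sigma[g]\le13D.\tag{5}$$

Let $\Pi$ project onto the vectors in the span of $b_1,\dots,b_j$ that are orthogonal to $g$. Its rank is at least $k/2$, so

$$\mathbb E|\Pi\mathbf y|\ge\mathbb E|\Pi\mathbf y|^2/\sqrt k\ge\sqrt k/2.$$

Since $\phi(\mathbf y)-\phi(-\mathbf y)=2\sigma\mathbf y$, some $\mathbf y^*\in\{\mathbf y,-\mathbf y\}$ satisfies $|\Pi\phi(\mathbf y^*)|\ge\sigma|\Pi\mathbf y|$. Using $\Pi g=0$ and $|\phi|\le2\sqrt k$, we get

$$\tau\lambda(\mathbf y^*)\,\sigma|\Pi\mathbf y|\le\|z(\mathbf y^*)\|,\qquad\gamma[g]\le2\sqrt k\,\tau\lambda(\mathbf y^*)+\|z(\mathbf y^*)\|.$$

Multiply the second inequality by $\sigma|\Pi\mathbf y|$, which is at most $\sqrt k$, and apply the first:

$$\gamma\sigma[g]\,|\Pi\mathbf y|\le3\sqrt k\,\big(\|z(\mathbf y)\|+\|z(-\mathbf y)\|\big).$$

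Averaging gives $\gamma\sigma[g]\le12D$. Adding $\bar\gamma\sigma[g]\le D$ proves Eq. (5).

It follows that

$$\mathbb E[\phi^TQM^{-1}z]=\sigma^2\mathbf x^TQM^{-1}g+\sigma\,\mathbb E[\mathbf y^TQM^{-1}z]\le14\,\sigma\sqrt k\,D.$$

Multiplying by $2^k$ and summing over $\mathbf x$, we obtain

$$k/3\le\mathrm{tr}(QM^{-1}M)=\sum_s\phi(s)^TQM^{-1}z(s)\le14\,\sigma\sqrt k\sum_s\|z(s)\|.$$

Khintchine's inequality [18] states that the average of $|\mathbf x\cdot v|$ over sign vectors $\mathbf x$ is at least $|v|/\sqrt2$. So some $\mathbf x$ satisfies

$$\sum_s|\mathbf x^TM^{-1}z(s)|\ge\frac{\sqrt k}{42\sqrt2\,\sigma}\ge\frac{\sqrt k}{60\,\sigma}.$$

Let $e(s)$ be the sign of $\mathbf x^TM^{-1}z(s)$, and take $R=Le$. Then $\epsilon(V^\pi)\le\|V^\pi\|_\infty\le1$, while Eq. (2) with $f=0$ gives $\hat V(\mathbf x,\mathbf x)\ge\sqrt k/(60\sigma)$. Hence $\alpha(\lambda)+1\ge\sqrt k/(60\sigma)$. Since $N>k$, we also have $\alpha(\lambda)\ge1$, and the theorem follows. ∎

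### 5.3 Weights that depend on the reward

KP suggest adjusting the weights so as to reduce the max-norm error. For ordinary regression, which is the case $\gamma=0$, reweighting can approach the best uniform approximation [13]. We show that the same is true for every $\gamma$. The following lemma supplies the weights.

**Lemma 5.5:** *Let $T$ be a max-norm $\gamma$-contraction on $\mathbb R^S$, let $\mathcal U$ be a subspace of $\mathcal V$, and let $\rho>0$. Suppose that $W,f_0\in\mathbb R^S$ and $t_0<t$ satisfy*

$$\|W-f_0\|_\infty\le t_0,\qquad\gamma t+\|TW-W\|_\infty\le t_0.$$

*Let $\beta>0$ be large enough that*

$$(t-t_0)^2\cosh(\beta t)\,\rho_{\min}>4t^2\cosh(\beta t_0)\sum_s\rho(s).$$

*Then some $f\in f_0+\mathcal U$ has $\|f-W\|_\infty\le t$ and $(u\bullet(Tf-f))_\lambda=0$ for all $u\in\mathcal U$, where $\lambda=\rho\cosh(\beta(f-W))$.*

**Proof:** The set $K=\{u\in\mathcal U:\|f_0+u-W\|_\infty\le t\}$ is a compact convex neighborhood of $0$ in $\mathcal U$. For $f=f_0+u$, define $F(u)\in\mathcal U$ by $v\cdot F(u)=(v\bullet(f-Tf))_\lambda$ for all $v\in\mathcal U$. Here $\lambda$ depends on $f$ as in the statement.

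On the boundary of $K$, the function $d=f-W$ has max-norm $t$. Both $u=d+(W-f_0)$ and $f-Tf=d+(W-TW)+(TW-Tf)$ are within $t_0$ of $d$. Their product is therefore nonnegative where $|d|\ge t_0$, at least $(t-t_0)^2$ where $|d|=t$, and at least $-4t^2$ everywhere. The choice of $\beta$ gives $u\cdot F(u)>0$, and Brouwer's theorem applies. ∎

The lemma yields an accurate solution of Eq. (1), but possibly for singular weights. A generic perturbation of such weights can move the solution far away. Most of the next proof deals with this possibility.

**Theorem 5.6:** *For every MDP, policy, basis, $\gamma\in[0,1)$ and $\delta>0$, there are positive regular weights for which $\|\hat V-V^\pi\|_\infty\le\epsilon(V^\pi)+\delta$.*

**Proof:** Write $\epsilon=\epsilon(V^\pi)$ and $r_f=R-Lf$. For $Z\subseteq S$, define

$$\mathcal V_Z=\{u\in\mathcal V:u=0\text{ off }Z\},\qquad\mathcal H_Z=\{u\in\mathcal V:Lu=0\text{ on }Z\},$$

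and let $\mathcal L_Z=\{f\in\mathcal V:r_f=0\text{ on }Z\}$. The last set is empty or a translate of $\mathcal H_Z$.

If $e\ne0$ and $Le=0$ on $Z$, then $|e|\le\gamma\|e\|_\infty$ on $Z$, so $|e|$ attains its maximum off $Z$. This maximum principle gives $\mathcal V_Z\cap\mathcal H_Z=\{0\}$. Call $Z$ *tight* if $\mathcal V=\mathcal V_Z\oplus\mathcal H_Z$ and $\mathcal L_Z\ne\emptyset$.

*A dimension count.* Let $\mathcal I_Z$ consist of the pairs $(\lambda,f)\in\mathbb R^S\times\mathcal V$ that satisfy Eq. (1) and for which $r_f$ vanishes exactly on $Z$. Such a pair is determined by $f\in\mathcal L_Z$, the values of $\lambda$ on $Z$, and the values of $\lambda r_f$ off $Z$. Eq. (1) says that the last vector is orthogonal to the restriction of $\mathcal V$ to $S\setminus Z$, a space of dimension $k-\dim\mathcal V_Z$. Hence $\mathcal I_Z$, if nonempty, has a rational parametrization by an open subset of an affine space of dimension

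$$N+\dim\mathcal H_Z+\dim\mathcal V_Z-k.$$

This has two consequences.

(a) If $Z$ is not tight, every smooth image of $\mathcal I_Z$ in $\mathbb R^N$ has measure zero.

(b) If one pair in $\mathcal I_Z$ has $\det M(\lambda)\ne0$, then such pairs are dense in $\mathcal I_Z$.

*The largest tight set.* By Theorem 4.1, the positive regular weights form a nonempty open set. By (a), we can choose one of them, $\mu$, whose solution $\hat f$ has a residual with a tight zero set $Z^*$. We claim that $Z^*$ contains every tight set $Z$.

The form $(u\bullet Lv)_\mu$ is nondegenerate on $\mathcal V$ and vanishes on $\mathcal V_Z\times\mathcal H_Z$. By dimension, $\mathcal H_Z$ consists of all $v\in\mathcal V$ for which the form vanishes on $\mathcal V_Z\times\{v\}$. For $f\in\mathcal L_Z$ and $u\in\mathcal V_Z$, both $(u\bullet r_f)_\mu$ and $(u\bullet r_{\hat f})_\mu$ are zero. Thus $\hat f-f\in\mathcal H_Z$, so $\hat f\in\mathcal L_Z$ and $Z\subseteq Z^*$.

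*Choosing the weights.* Since $Z^*$ is tight, we can add an element of $\mathcal V_{Z^*}$ to a best approximation of $V^\pi$ to obtain $f_0\in\mathcal L_{Z^*}$. The error $e=V^\pi-f_0$ satisfies $|e|\le\epsilon$ off $Z^*$ and $Le=0$ on $Z^*$. By the maximum principle, $\|e\|_\infty\le\epsilon$.

Apply Lemma 5.5 with $Tf=R+\gamma Pf$, $W=V^\pi$, $\mathcal U=\mathcal H_{Z^*}$, $t=\epsilon+\delta/2$ and $t_0=\max(\epsilon,\gamma t)$. One value of $\beta$ serves for all $\rho\in[1,2]^S$. Each such $\rho$ gives a pair $(\lambda,f)$ with $\lambda>0$, $f\in\mathcal L_{Z^*}$ and $\|f-V^\pi\|_\infty\le t$. The residual is orthogonal to $\mathcal H_{Z^*}$ by the lemma, and to $\mathcal V_{Z^*}$ because it vanishes on $Z^*$. Hence $(\lambda,f)\in\mathcal I_Z$ for some $Z\supseteq Z^*$.

The smooth map $(\lambda,f)\mapsto\lambda/\cosh(\beta(f-V^\pi))$ recovers $\rho$. By (a), for some $\rho$ the set $Z$ is tight, and therefore equals $Z^*$. By (b), we can move $(\lambda,f)$ to an arbitrarily close pair in $\mathcal I_{Z^*}$ with $M(\lambda)$ invertible. A small enough move keeps the weights positive and the error below $\epsilon+\delta$. ∎

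## 6 Policy Iteration for Factored MDPs

We now apply these ideas to policy iteration. We consider first the cost of evaluating one policy, and then the fixed points of the whole process.

### 6.1 Value determination without counting

To evaluate a decision list, KP count the states that reach each conditional. Occupancy weights can instead be sampled. Draw a state from $\rho$ and follow the policy, stopping before each transition with probability $\bar\gamma$. The final state has distribution $\bar\gamma\lambda$. Let $\hat\lambda$ give weight $1/(m\bar\gamma)$ to each of $m$ independent states drawn in this way. The vectors $\psi(s)$ at these states are computed exactly from the DBN.

**Theorem 6.1:** *Fix a policy and a reward, and let $\kappa=\kappa(\rho)<\infty$. If $m\ge128k\kappa/(\delta\bar\gamma^2)$, then with probability at least $1-\delta$ the weights $\hat\lambda$ are regular and their solution satisfies*

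$$\|\hat V-V^\pi\|_\infty\le7\sqrt{\kappa/(1-\gamma)}\;\epsilon(V^\pi).$$

**Proof:** Choose the basis so that $\mathbf w^TM(\lambda)\mathbf w=|\mathbf w|^2$. By Eq. (4), both $\|A\mathbf w\|_\rho^2$ and $\bar\gamma\|A\mathbf w\|_\lambda^2$ are at most $2|\mathbf w|^2$. Hence $|\phi|^2\le2\kappa$ and $|\psi|^2\le8\kappa$ everywhere, and $\mathbb E|\phi(s)|^2\le2k$ for a sampled state.

Let $f$, $e$ and $\epsilon$ be as in the proof of Theorem 5.3. Put $b=A^T\Lambda Le$, and define $\hat b$ in the same way from $\hat\lambda$. Eqs. (3) and (4) and the Cauchy–Schwarz inequality give $|b|\le\sqrt2\|e\|_\lambda\le\epsilon\sqrt{2/\bar\gamma}$. The estimates $M(\hat\lambda)$ and $\hat b$ are unbiased, and

$$\mathbb E\|M(\hat\lambda)-M(\lambda)\|_F^2\le\frac{16k\kappa}{m\bar\gamma^2}\le\frac\delta8,\qquad\mathbb E|\hat b-b|^2\le\frac{8k\epsilon^2}{m\bar\gamma^2}\le\frac{\delta\epsilon^2}{16}.$$

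By Markov's inequality, with probability at least $1-\delta$ the two deviations are at most $1/2$ and $\epsilon/2$. Then $\mathbf w^TM(\hat\lambda)\mathbf w\ge|\mathbf w|^2/2$ and $|\hat b|\le2\epsilon/\sqrt{\bar\gamma}$. Eq. (2) gives $\|\hat V-f\|_\infty\le4\sqrt{2\kappa/\bar\gamma}\,\epsilon$, and adding $\epsilon$ proves the bound. ∎

For a factored basis, we can simply take $\rho$ to be uniform. Let $\mathcal V'\supseteq\mathcal V$ be spanned by all functions that are restricted to one of the $\mathbf C_i$. This space is invariant under relabeling the values of each variable, and such relabelings act transitively on the states. In an orthonormal basis of $\mathcal V'$, the squared length of the feature vector is therefore constant, and equals its mean $\dim\mathcal V'$. Hence

$$\kappa(\rho)\le\dim\mathcal V'\le\sum_i|\mathrm{Dom}(\mathbf C_i)|,$$

with $\kappa(\rho)=k$ when $\mathcal V=\mathcal V'$. The expected number of arithmetic operations is polynomial in $1/\bar\gamma$, $1/\delta$, and the sizes of the DBN, reward, basis and decision list. No induced width appears. The bound also has no additive term, so the answer is exact with probability at least $1-\delta$ when $V^\pi\in\mathcal V$.

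### 6.2 Fixed points

Lemma 5.5 does not require $T$ to be affine, so it also applies to the optimal value function. Brouwer's theorem was used by de Farias and Van Roy [5] to obtain fixed points with weights generated by the policy. Here we choose the weights, and obtain a max-norm guarantee that depends only on how well the basis fits $V^*$.

**Theorem 6.2:** *Let $\rho>0$, $\delta>0$ and $\epsilon=\epsilon(V^*)$. There are positive weights $\lambda$ that are regular for all policies, a function $g\in\mathcal V$ with $\|g\|_\infty\le\delta$, and a policy $\pi$, with the following property. If $\hat V$ solves Eq. (1) for $\pi$ and the reward $R+g$, then $\pi$ is greedy for $\hat V$, and*

$$\|\hat V-V^*\|_\infty\le\epsilon+\delta.$$

*If the bound is relaxed to $2\epsilon/(1-\gamma)+\delta$, the weights can be taken of the form $(\rho_\theta+\rho_{\theta'})/2$.*

**Proof:** Let $f_0$ be a best approximation of $V^*$, and let $T_gf=R+g+\gamma\max_aP_af$. For the first claim, take $W=V^*$ and $t=\epsilon+\delta$. For the second, take $W=f_0$ and $t=(1+\gamma)\epsilon/\bar\gamma+\delta$, noting that $\|T_0f_0-f_0\|_\infty\le(1+\gamma)\epsilon$.

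In both cases, $\|W-f_0\|_\infty$ and $\gamma t+\|T_0W-W\|_\infty$ are less than $t$. So Lemma 5.5 applies to $T_g$, $\rho_\theta$ and $\mathcal U=\mathcal V$, with the same $t_0$ and $\beta$, for all $(\theta,g)$ near zero. It gives a function $f$ that solves Eq. (1) for any of its greedy policies $\pi$, with reward $R+g$ and weights

$$\lambda(\theta,f)=\rho_\theta\cosh(\beta(f-W)).$$

The error bounds follow from $\|f-W\|_\infty\le t$. In the second case $f-W\in\mathcal V$, so the weights have the stated form.

It remains to make the weights regular. For each fixed $f$, Theorem 4.1 shows that $\lambda(\theta,f)$ is regular for all policies for almost every $\theta$. By Fubini's theorem, the remaining pairs $(\theta,f)$ form a null set $\mathcal N\subset\mathbb R^k\times\mathcal V$. Eq. (1) says that $g$ is the $\lambda(\theta,f)$-weighted projection of $f-\gamma P_\pi f-R$ onto $\mathcal V$. For each policy, this defines a smooth map $(\theta,f)\mapsto(\theta,g)$ from $\mathbb R^k\times\mathcal V$ to itself. The images of $\mathcal N$ under these finitely many maps are null, and we choose a small $(\theta,g)$ outside them. ∎

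The factor $2/(1-\gamma)$ is the one known for approximate linear programming [6], where the error is measured in a weighted $L_1$ norm. Here it holds in max-norm, using a mixture of two factored weightings.

## 7 Discussion and future work

We have shown that the exceptional discount factors in the KP theorem can be removed by an arbitrarily small factored change in the weights. We have also measured what the choice of weights can contribute to accuracy. Knowing the dynamics reduces the optimal approximation factor from exponential to $\Theta(\sqrt{k/(1-\gamma)})$, and knowing the reward reduces it to 1.

These results have limits. The lower bounds concern Eq. (1), with rewards that are chosen against the weights and need not be factored. They do not apply to other methods, such as max-norm projection [7] or regression on simulated returns [12]. Theorems 5.6 and 6.2 are existence results, and their proofs use the unknown value function. In particular, we have not shown that policy iteration converges to the fixed point of Theorem 6.2.

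Two questions seem especially natural. Theorems 5.1 and 5.2 leave a gap between $k$ and $k^2$ in the exponent, and we do not know whether the factored weights of Theorem 4.1 satisfy a similar bound. It would also be valuable to find the weights of Theorem 6.2 efficiently for a useful class of DBNs.
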